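# Finite Reduction of Local Weak Sharp Minima of Integral Max-Functions with Applications to Semi-Infinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which subsets of $\mathbb R^n$ are, locally, solution sets of smooth semi-infinite programs having weak sharp minima with respect to an integral of the constraint violation. They are exactly the sets given by finitely many $C^1$ inequalities with a local error bound, and we also describe them intrinsically by their normal cones. This follows from a theorem on integrals of maxima of finitely many $C^1$ functions with integrably bounded gradients. At a local weak sharp minimum of such an integral, finitely many smooth minorants already yield the same solution set and almost the same sharpness constant. The finite system cannot always be selected from the original constraints, even for convex $C^\infty$ data. For data analytic in the decision variable, random sampling selects it almost surely, and this also applies to semi-infinite complementarity problems.

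**Key words.** local weak sharp minima, error bounds, integral penalties, normal cones, finite reduction, semi-infinite optimization, semi-infinite complementarity.

**AMS subject classifications.** 49J52, 90C15, 90C33, 90C34.

## 1 Introduction

This paper concerns the structure of local weak sharp minima of integral functions, and its consequences for problems with infinitely many constraints in finite-dimensional spaces.

A point $\bar x$ is a *local weak sharp minimum* of a function $F$ if there are $\eta,\delta>0$ such that
$$
\eta\operatorname{dist}(z,L_F(\bar x))\le F(z)-F(\bar x)\quad\text{for all } z\in B(\bar x,\delta),\tag{1.1}
$$
where $L_F(\bar x):=\{z\mid F(z)=F(\bar x)\}$; see [4]. Consider the semi-infinite program (SIP)
$$
\text{minimize } f(x)\quad\text{over}\quad X:=\{x\in\mathbb R^n\mid g(x,s)\le0\text{ for all }s\in\Omega\},\tag{1.2}
$$
where $\Omega$ is a compact metric space, $f$ is $C^1$, and $g$ and $\nabla_xg$ are continuous. Zheng and Yang [20] adapted (1.1) to this problem by using the largest constraint violation. Mordukhovich, Xiu and Zhou [10] used the total violation with respect to a finite measure $\mu\ne0$. They call $\bar x\in X$ a *SIP local weak sharp minimum* if
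$$
\eta\operatorname{dist}(z,L_f(\bar x)\cap X)\le f(z)-f(\bar x)+\int_\Omega[g(z,s)]_+\,d\mu(s)\quad\text{for all }z\in B(\bar x,\delta),\tag{1.3}
$$
and they characterize this property by first-order conditions on the solution set.

For $f=0$, condition (1.3) is an error bound in expectation. Assumptions of this kind underlie randomized methods for infinitely many constraints [11, 12], and are known to be necessary for uniform linear convergence in related settings [8]. Sharpness of an expectation also governs the exact identification of solutions by sample averages. Shapiro and Homem-de-Mello [16] treated convex problems with a unique solution and polyhedral problems with finitely many scenarios. Tian and Royset [19] derive much more general identification results from laws of large numbers in the Lipschitz seminorm, which can fail without structural assumptions [18].

It has long been known that the integral penalty in (1.3) need not be exact [5]. A failure, however, might be due to a poor choice of the constraint functions or of the measure, and the first-order criteria of [10] test only one choice at a time. This leads to the following question: *which sets are solution sets in (1.3) for some smooth description and some measure?*

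The purpose of this paper is to answer it completely. We study functions
$$
F(x)=\int_\Omega\max_{1\le i\le m}g_i(x,s)\,d\mu(s),\tag{1.4}
$$
where the $g_i$ are $C^1$ in $x$, integrable in $s$, and have integrably bounded gradients. Our main result states that (1.1) implies, for every $\eta'\in(0,\eta)$, the existence of *finitely many* $C^1$ functions $G_j$ with
$$
\eta'\operatorname{dist}(z,L_F(\bar x))\le\max_jG_j(z)\le F(z)-F(\bar x)\quad\text{for all $z$ near }\bar x.\tag{1.5}
$$
Hölder or Lipschitz continuity of the gradients, in the mean over $s$, is inherited by the $G_j$.

Consequently, the solution sets in (1.3) are locally just the feasible sets of ordinary nonlinear programs with an error bound. For instance, no smooth description and no measure give an integral error bound for the semidefinite cone at a matrix of corank two. No convexity or definability is assumed. Nor do we need the lower-level nondegeneracy on which the classical local reduction of semi-infinite programs rests [9].

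The proof has three steps. Sharpness first forces each normal cone to the solution set to be recovered exactly from a random sample of fixed size, with probability bounded away from zero. No single sample need work at all points. However, quantiles of the sampled objects give finitely many continuous vector fields that together do. Finally, a one-sided Whitney extension turns these fields into smooth minorants.

Section 2 contains preliminary material. Section 3 studies the functions (1.4) and constructs the vector fields. Section 4 proves (1.5) and characterizes the solution sets. Section 5 treats semi-infinite programs and randomized methods. Section 6 considers data analytic in $x$, including complementarity problems, and Section 7 gives concluding remarks.

## 2 Preliminaries from Variational Analysis

We write $\mathbb B$ for the closed unit ball, $C^0$ for the polar of a cone, $\sigma(\cdot|Q)$ for the support function of $Q$, and $d_H$ for the Hausdorff distance. The symbols $T_S(u)$, $\widehat N_S(u)$ and $\partial F(u)$ denote the contingent cone, the Fréchet normal cone and the Fréchet subdifferential. If $S$ is closed around $u\in S$, then
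$$
\partial\operatorname{dist}(\cdot,S)(u)=\widehat N_S(u)\cap\mathbb B,\tag{2.1}
$$
and $z-u\in\widehat N_S(u)$ whenever $u$ is a point of $S$ nearest to $z$; see [14, Examples 8.53 and 6.16].

For compact convex sets $Z,Z'$ containing the origin we have
$$
d_H(Z\cap\mathbb B,Z'\cap\mathbb B)\le d_H(Z,Z'),\tag{2.2}
$$
because the projection onto $\mathbb B$ is nonexpansive and maps each of these sets into itself.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive, and $\omega(t)/t$ is nonincreasing. Every bounded uniformly continuous mapping has such a modulus of continuity. The class $C^{1,\omega}$ consists of the functions on $\mathbb R^n$ whose gradients have a multiple of $\omega$ as a modulus of continuity. For $\omega\equiv0$ these are the affine functions.

The first lemma is a variant of the generalized Steiner selections; cf. [6].

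**Lemma 2.1 (Lipschitzian selections).** *For each $\varepsilon\in(0,1)$ there are finitely many $d_H$-Lipschitzian mappings $\xi_1,\dots,\xi_p$, defined on the nonempty compact convex sets $Q\subset\mathbb B$, such that*
$$
\xi_l(Q)\in Q\quad\text{and}\quad\max_l\langle\xi_l(Q),w\rangle\ge\sigma(w|Q)-\varepsilon\quad\text{whenever }\|w\|=1.
$$

**Proof.** Take an $\varepsilon/4$-net $b_1,\dots,b_p$ of the unit sphere and smooth probability densities $\chi_l$ supported in $B(b_l,\varepsilon/4)$. Put
$$
\xi_l(Q):=\int\nabla\sigma(y|Q)\chi_l(y)\,dy=-\int\sigma(y|Q)\nabla\chi_l(y)\,dy.
$$
The first expression belongs to $Q$, and the second is Lipschitzian in $Q$. If $\|w-b_l\|\le\varepsilon/4$, then for almost every $y$ in the support of $\chi_l$,
$$
\langle\nabla\sigma(y|Q),w\rangle\ge\sigma(y|Q)-\varepsilon/2\ge\sigma(w|Q)-\varepsilon.
$$
Integration against $\chi_l$ completes the proof. $\square$

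**Lemma 2.2 (smooth minorants with prescribed gradients).** *Let $E\subset D\subset\mathbb R^n$ with $E$ nonempty and compact, and let $\Phi\colon D\to\mathbb R$ vanish on $E$. Suppose that $v\colon E\to\mathbb R^n$ satisfies, for some $\kappa>0$,*
$$
\|v(u)-v(u')\|\le\kappa\,\omega(\|u-u'\|),\qquad
\Phi(z)\ge\langle v(u),z-u\rangle-\kappa\|z-u\|\,\omega(\|z-u\|)
$$
*for all $u,u'\in E$ and $z\in D$. Then there is $G\in C^{1,\omega}$ such that $G\le\Phi$ on $D$, while $G=0$ and $\nabla G=v$ on $E$.*

**Proof.** Use the second inequality for $(z,u)=(u',u)$ and for $(z,u)=(u,u')$, and then the first one. This gives
$$
|\langle v(u),u'-u\rangle|\le2\kappa\|u'-u\|\,\omega(\|u'-u\|).
$$
This estimate and the first assumption are the hypotheses of the Whitney–Glaeser extension theorem [7], [17, Chapter VI]. It provides $H\in C^{1,\omega}$ with $H=0$ and $\nabla H=v$ on $E$. (If $\omega\equiv0$, take $H=\langle v(u),\cdot-u\rangle$ for any $u\in E$.)

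Let $d:=\operatorname{dist}(\cdot,E)$. Expanding $H$ at a nearest point of $E$ shows that $H-\Phi\le\kappa_1d\,\omega(d)$ on $D$ for some $\kappa_1$.

By [17, Chapter VI, Theorem 2] there is a function $\Delta$, smooth off $E$, with
$$
d\le\Delta\le\kappa_2d,\qquad\|\nabla\Delta\|\le\kappa_2,\qquad\|\nabla^2\Delta\|\le\kappa_2/d.
$$
Put $W(z):=\int_0^{\Delta(z)}\omega(t)\,dt$. Concavity gives $W\ge d\,\omega(d)/2$. Both $W$ and $\nabla W$ vanish on $E$, and $\nabla W=\omega(\Delta)\nabla\Delta$ elsewhere.

To see that $W\in C^{1,\omega}$, let $t:=\|z-z'\|$. If $t\ge d(z)/2$, both $\nabla W(z)$ and $\nabla W(z')$ are $O(\omega(t))$. Otherwise their difference is
$$
O\big(\omega(t)+\omega(d(z))\,t/d(z)\big)=O(\omega(t)).
$$
Thus $G:=H-2\kappa_1W$ has the required properties. $\square$

## 3 Integral Max-Functions

In this section we introduce our class of functions and study the normal cones to their sharp level sets. Gradients are always taken in $x$.

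**Definition 3.1 (integral max-functions).** *Let $U\subset\mathbb R^n$ be an open ball and $(\Omega,\mu)$ a finite measure space. A function $F\colon U\to\mathbb R$ of the form (1.4) is an* **integral max-function** *if each $g_i$ is $C^1$ in $x$ and integrable in $s$, and*
$$
\|\nabla g_i(x,s)\|\le\ell(s)\quad\text{on }U\times\Omega,\qquad L:=\int_\Omega\ell\,d\mu<\infty.
$$
*A modulus $\omega$ is a* **mean modulus** *of the data on a closed ball $D\subset U$ if*
$$
\int_\Omega\max_i\|\nabla g_i(z,s)-\nabla g_i(u,s)\|\,d\mu(s)\le\omega(\|z-u\|)\quad\text{for all }z,u\in D.\tag{3.1}
$$

A mean modulus always exists, since the left-hand side of (3.1) is continuous on $D\times D$ and vanishes on the diagonal. Denote by $I(u,s)$ the set of indices attaining $\max_ig_i(u,s)$.

The following facts are standard. Estimate (3.3) is a quantitative form of the inf-differentiability of [10].

**Proposition 3.2 (subgradients and inf-differentiability).** *An integral max-function is $L$-Lipschitzian and directionally differentiable, with*
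$$
F'(u;w)=\int_\Omega\max_{i\in I(u,s)}\langle\nabla g_i(u,s),w\rangle\,d\mu(s)=\sigma(w|\partial F(u)).\tag{3.2}
$$
*The set $\partial F(u)$ consists of the vectors $\int\sum_i\lambda_i(s)\nabla g_i(u,s)\,d\mu(s)$, where $\lambda$ is a measurable mapping into the unit simplex with $\lambda_i(s)=0$ for $i\notin I(u,s)$. Moreover,*
$$
F(z)\ge F(u)+\langle v,z-u\rangle-\|z-u\|\,\omega(\|z-u\|)\quad\text{for }z,u\in D,\ v\in\partial F(u).\tag{3.3}
$$

**Proof.** The Lipschitz property is clear, and dominated convergence gives the first equality in (3.2). Since $F$ is Lipschitzian and $F'(u;\cdot)$ is sublinear, the latter is the support function of $\partial F(u)$.

The admissible mappings $\lambda$ form a convex weakly compact subset of $L^2$. Hence the indicated integrals form a compact convex set. Its support function is $F'(u;\cdot)$, so it equals $\partial F(u)$.

To obtain (3.3), expand each active $g_i(\cdot,s)$ along $[u,z]$, average with the weights $\lambda_i(s)$, and use Fubini's theorem and (3.1). $\square$

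For the rest of this section assume that (1.1) holds with $B(\bar x,\delta)\subset U$, and let $\omega$ be a mean modulus on this ball. Put
$$
S:=L_F(\bar x),\qquad K:=S\cap B(\bar x,\delta/2),\qquad N(u):=\widehat N_S(u),
$$
and $a_{ij}(u,s):=\nabla g_i(u,s)-\nabla g_j(u,s)$. By (1.1), (2.1) and the constancy of $F$ on $S$,
$$
N(u)\cap\eta\mathbb B\subset\partial F(u)\subset N(u)\quad\text{for all }u\in K.\tag{3.4}
$$
The first inclusion is the dual condition of [10, Theorem 4.1]. We now show that it puts a definite amount of mass on every face of $N(u)$. The argument is related to the description of faces of zonoids [3].

**Proposition 3.3 (polyhedrality of normal and tangent cones).** *Let $u\in K$.*

(i) *For every face $C$ of $N(u)$ and every unit vector $w\in C$,*
$$
\int_\Omega\max\{\langle a_{ij}(u,s),w\rangle\mid a_{ij}(u,s)\in C\}\,d\mu(s)\ge\eta.\tag{3.5}
$$

(ii) *The cone $N(u)$ is the sum of a subspace and $k$ rays, where*
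$$
k\le\frac1\eta\int_\Omega\sum_{i<j}\|a_{ij}(u,s)\|\,d\mu(s).\tag{3.6}
$$
*The cone $T_S(u)$ equals $N(u)^0$, and so it is polyhedral with at most $k$ facets.*

**Proof.** The maximum in (3.5) is over a nonempty set because $a_{ii}=0$.

Let $\lambda^0$ represent $0\in\partial F(u)$ as in Proposition 3.2. For $y\in N(u)^0$, relations (3.2) and (3.4) give
$$
\int_\Omega\Big(\max_{i\in I(u,s)}\langle\nabla g_i(u,s),y\rangle-\sum_j\lambda_j^0(s)\langle\nabla g_j(u,s),y\rangle\Big)d\mu(s)=F'(u;y)\le0.
$$
The integrand is nonnegative, so it vanishes almost everywhere. Let $y$ run through a countable dense subset of $N(u)^0$. We conclude that, for almost every $s$,
$$
a_{ij}(u,s)\in N(u)\quad\text{whenever } i\in I(u,s)\text{ and }\lambda_j^0(s)>0.\tag{3.7}
$$

Now let $\lambda$ represent $\eta w\in\partial F(u)$, and put $b_{ij}:=\lambda_i\lambda_j^0a_{ij}(u,\cdot)$. Subtracting the two representations yields
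$$
\eta w=\int_\Omega\sum_{i,j}b_{ij}\,d\mu,
$$
and $b_{ij}\in N(u)$ almost everywhere by (3.7). For any measurable set $A$, both $\int_Ab_{ij}\,d\mu$ and $\eta w-\int_Ab_{ij}\,d\mu$ belong to $N(u)$. Their sum belongs to the face $C$, and hence $\int_Ab_{ij}\,d\mu\in C$.

Since $C$ is closed, testing against a countable dense subset of $C^0$ shows that $b_{ij}\in C$ almost everywhere. The weights $\lambda_i\lambda_j^0$ sum to one, so taking the inner product with $w$ proves (3.5).

To prove (ii), let $V:=N(u)\cap(-N(u))$. The pointed closed cone $N(u)\cap V^\perp$ is generated by its extreme rays [13, Theorem 18.5]. If a unit vector $e$ spans such a ray, then $C_e:=V+\mathbb R_+e$ is a face of $N(u)$. By (3.5),
$$
\eta\le\sum_{i,j}\int_{\{s\,\mid\,a_{ij}(u,s)\in C_e\setminus V\}}\|a_{ij}(u,s)\|\,d\mu(s).
$$
The sets $C_e\setminus V$ are pairwise disjoint, and at most one of the vectors $\pm a_{ij}$ lies in $N(u)\setminus V$. Summing over any finite set of extreme rays gives (3.6).

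Finally, $T_S(u)\subset N(u)^0$ always holds. If $y\in N(u)^0$, then $F'(u;y)\le0$, and (1.1) yields $\operatorname{dist}(u+ty,S)=o(t)$ as $t\downarrow0$. Thus $y\in T_S(u)$. $\square$

Polyhedrality at each point does not imply a finite description; see Example 4.4. We must also control how the normal cones vary.

Call the data *normalized* if $\mu(\Omega)=1$, $\ell\equiv1$ and $\eta\le1$. In this case equip $T:=\Omega\times\{1,\dots,m\}^2$ with the product $\pi$ of $\mu$ and the uniform distribution. Write $a(u,t):=a_{ij}(u,s)$ for $t=(s,i,j)$, and set
$$
M:=\big\lceil2^{m^2/\eta}(1+16/\eta)^n\big\rceil,\qquad c:=\Big(\frac{\eta}{4m^2}\Big)^M.
$$
With a sample $\tau=(t_1,\dots,t_M)\in T^M$ associate the polytope
$$
Z(u,\tau):=\frac4\eta\operatorname{co}\{0,a(u,t_1),\dots,a(u,t_M)\}.
$$

**Proposition 3.4 (recovery of a normal cone from a sample).** *For normalized data and every $u\in K$,*
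$$
\pi^M\{\tau\mid Z(u,\tau)\cap\mathbb B=N(u)\cap\mathbb B\}\ge c.
$$

**Proof.** For a face $C$ of $N(u)$ and a unit vector $w\in C$, put
$$
T(C,w):=\{t\mid a(u,t)\in C,\ \langle a(u,t),w\rangle\ge\eta/2\}.
$$
The integrand in (3.5) is at most $2$, so it is at least $\eta/2$ on a set of measure at least $\eta/4$. Therefore $\pi(T(C,w))\ge\eta/(4m^2)$.

By (3.6), the cone $N(u)$ has at most $2^{m^2/\eta}$ faces. In the set of unit vectors of each face choose an $\eta/8$-net with at most $(1+16/\eta)^n$ points. List the corresponding sets $T(C,w)$, and complete the list to length $M$ with copies of $\{t\mid i=j\}$, which has probability $1/m$. With probability at least $c$, each $t_k$ belongs to the $k$th set of the list. Fix such a sample. Clearly $Z:=Z(u,\tau)\subset N(u)$.

Given $y\in\mathbb R^n$, take its Moreau decomposition $y=y_1+y_2$, with $y_1\in N(u)$, $y_2\in N(u)^0$ and $\langle y_1,y_2\rangle=0$. Then $C:=N(u)\cap y_2^\perp$ is a face containing $y_1$. If $y_1\ne0$, use a net point of $C$ within $\eta/8$ of $y_1/\|y_1\|$. It gives a sampled vector $a\in C$ with
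$$
\langle a,y\rangle=\langle a,y_1\rangle\ge\tfrac\eta4\|y_1\|.
$$
Hence $\sigma(y|Z)\ge\|y_1\|=\sigma(y|N(u)\cap\mathbb B)$, and this also holds when $y_1=0$. It follows that $N(u)\cap\mathbb B\subset Z\subset N(u)$. $\square$

The next lemma converts such pointwise probabilistic information into finitely many deterministic mappings.

**Lemma 3.5 (tracking atoms by quantiles).** *Let $\{h(u)\mid u\in K\}$ be integrable random vectors in $\mathbb R^n$ on a common probability space. Let $c\in(0,1]$ and $q:=\lceil2/c\rceil$. There are $q^n$ mappings $v\colon K\to\mathbb R^n$, each satisfying*
$$
\|v(u)-v(u')\|\le nq\,\mathbb E\|h(u)-h(u')\|,
$$
*such that whenever $\mathbb P\{h(u)=y\}\ge c$, one of them has $v(u)=y$.*

**Proof.** Let $Q_i(u,\cdot)$ be the quantile function on $(0,1)$ of the coordinate $h_i(u)$. For $(k_1,\dots,k_n)\in\{1,\dots,q\}^n$ define $v$ by
$$
v_i(u):=q\int_{(k_i-1)/q}^{k_i/q}Q_i(u,t)\,dt.
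$$
Computing the area between two monotone graphs in both directions gives the classical estimate
$$
\int_0^1|Q_i(u,t)-Q_i(u',t)|\,dt=\int_{\mathbb R}\big|\mathbb P\{h_i(u)\le r\}-\mathbb P\{h_i(u')\le r\}\big|\,dr\le\mathbb E|h_i(u)-h_i(u')|.
$$
This proves the claimed inequality.

If $\mathbb P\{h(u)=y\}\ge c$, then $Q_i(u,\cdot)=y_i$ on an interval of length at least $c\ge2/q$. That interval contains $((k_i-1)/q,k_i/q)$ for some $k_i$. For these indices, $v(u)=y$. $\square$

Given sets $K\subset S$, call a finite family of mappings $v_j\colon A_j\to\mathbb R^n$, with $A_j\subset K$, an *$(\varepsilon,\omega)$-frame of $S$ on $K$* if:

- each $v_j$ has a multiple of $\omega$ as a modulus of continuity, and $v_j(u)\in\widehat N_S(u)\cap\mathbb B$ on $A_j$;
- for every $u\in K$ and every unit vector $w\in\widehat N_S(u)$, some $j$ satisfies $u\in A_j$ and $\langle v_j(u),w\rangle\ge1-\varepsilon$.

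Here is the main result of this section.

**Theorem 3.6 (existence of finite frames).** *Under the standing assumptions, $S$ has an $(\varepsilon,\omega)$-frame on $K$ for every $\varepsilon\in(0,1)$. The number of its members is bounded in terms of $n$, $m$, $L/\eta$ and $\varepsilon$ only.*

**Proof.** We have $F-F(\bar x)\le L\operatorname{dist}(\cdot,S)$. If $\eta>L$, then $B(\bar x,\delta)\subset S$ and the empty family is a frame.

Otherwise discard the set $\{\ell=0\}$, which contributes a constant to $F$. Replace $g_i$ by $g_i/\ell$ and $\mu$ by $\ell\mu/L$. This divides $F$, $\eta$ and $\omega$ by $L$, so we may assume that the data are normalized.

With $\xi_l$ from Lemma 2.1, define bounded random vectors on $(T^M,\pi^M)$ by
$$
h^l(u):=\xi_l\big(Z(u,\tau)\cap\mathbb B\big).
$$
By (2.2) and (3.1), there is a constant $\kappa$ such that
$$
\mathbb E\|h^l(u)-h^l(u')\|\le\kappa\sum_{k=1}^M\mathbb E\|a(u,t_k)-a(u',t_k)\|\le2\kappa M\omega(\|u-u'\|).
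$$
By Proposition 3.4, $h^l(u)=\xi_l(N(u)\cap\mathbb B)$ with probability at least $c$.

Apply Lemma 3.5 for each $l$. We obtain $pq^n$ mappings $v_j\colon K\to\mathbb R^n$, each with a multiple of $\omega$ as a modulus of continuity. At every $u\in K$ their values include all the vectors $\xi_l(N(u)\cap\mathbb B)$. Restrict $v_j$ to
$$
A_j:=\{u\in K\mid v_j(u)\in N(u)\cap\mathbb B\}.
$$
Since $\sigma(w|N(u)\cap\mathbb B)=1$ for unit vectors $w\in N(u)$, Lemma 2.1 shows that these restrictions form a frame. $\square$

## 4 Characterizations of Local Weak Sharp Minima

We first pass from frames to smooth functions.

**Lemma 4.1 (minorants generated by a frame).** *Let $\bar x\in S$, let $S\cap B(\bar x,\delta)$ be closed, and put $K:=S\cap B(\bar x,\delta/2)$. Suppose that $\Phi\colon B(\bar x,\delta)\to[0,\infty)$ vanishes on $K$ and that, for some $\kappa>0$,*
$$
\Phi(z)\ge\langle v,z-u\rangle-\kappa\|z-u\|\,\omega(\|z-u\|)\tag{4.1}
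$$
*whenever $z\in B(\bar x,\delta)$, $u\in K$ and $v\in\widehat N_S(u)\cap\mathbb B$. If $S$ has an $(\varepsilon,\omega)$-frame on $K$ with $J$ members, then there are $G_0,\dots,G_J\in C^{1,\omega}$ such that*
$$
(1-2\varepsilon)\operatorname{dist}(z,S)\le\max_jG_j(z)\le\Phi(z)\quad\text{for all $z$ near }\bar x.
$$

**Proof.** We may assume that the sets $A_j$ are nonempty. Extend $v_j$ continuously to $E_j:=\operatorname{cl}A_j\subset K$. Inequality (4.1) with $v=v_j(u)$ persists for $u\in E_j$. Lemma 2.2 gives $G_j\in C^{1,\omega}$ with $G_j\le\Phi$ on $B(\bar x,\delta)$, and with $G_j=0$ and $\nabla G_j=v_j$ on $E_j$. Put $G_0:=0$, which settles the lower estimate on $S$.

Let $z\notin S$ be close to $\bar x$, let $u$ be a nearest point of $S$, and put $d:=\|z-u\|$. Then $u\in K$, and $(z-u)/d$ is a unit normal at $u$. For a suitable $j$ we therefore have
$$
G_j(z)\ge\langle v_j(u),z-u\rangle-\kappa_1d\,\omega(d)\ge\big(1-\varepsilon-\kappa_1\omega(d)\big)d,
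$$
where $\kappa_1$ does not depend on $z$. Since $d\le\|z-\bar x\|$, the assertion follows. $\square$

**Theorem 4.2 (finite characterization of local weak sharp minima).** *Let $F$ be an integral max-function, and let $\omega$ be a mean modulus of its data on a ball around $\bar x$. The following are equivalent:*

(i) *The point $\bar x$ is a local weak sharp minimum of $F$.*

(ii) *There are $\eta'>0$ and finitely many functions $G_j\in C^{1,\omega}$ satisfying (1.5).*

*If (i) holds with constant $\eta$, then (ii) holds with any prescribed $\eta'\in(0,\eta)$, and the number of functions is bounded in terms of $n$, $m$, $L/\eta$ and $\eta'/\eta$ only.*

**Proof.** Implication (ii)$\Rightarrow$(i) is immediate. Assume (i), and shrink $\delta$ so that $\omega$ is a mean modulus on $B(\bar x,\delta)$. By (3.3) and (3.4), the function $\Phi:=(F-F(\bar x))/\eta$ satisfies (4.1). Apply Theorem 3.6 and Lemma 4.1 with $1-2\varepsilon=\eta'/\eta$, and multiply the resulting functions by $\eta$. $\square$

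In particular, if all $g_i(\cdot,s)$ are affine, we may take $\omega\equiv0$. The $G_j$ are then affine, so the solution set is locally polyhedral for every measure $\mu$.

We can now answer the question of Section 1. Inequality (4.2) below is a uniform form of subsmoothness [1].

**Theorem 4.3 (characterizations of solution sets).** *For a closed set $S\subset\mathbb R^n$ and $\bar x\in S$, the following are equivalent:*

(i) *Near $\bar x$, the set $S$ equals $L_f(\bar x)\cap X$ for some program (1.2) and some measure satisfying (1.3).*

(ii) *Near $\bar x$, the set $S$ equals $L_F(\bar x)$ for some integral max-function $F$ with a local weak sharp minimum at $\bar x$.*

(iii) *There are finitely many $C^1$ functions $G_j$ and $\eta>0$ such that, near $\bar x$,*
$$
S=\{z\mid G_j(z)\le0\text{ for all }j\}\quad\text{and}\quad\eta\operatorname{dist}(z,S)\le\max_j[G_j(z)]_+.
$$

(iv) *For some $\delta>0$, the set $S\cap B(\bar x,\delta)$ is a finite union of sets on each of which $u\mapsto\widehat N_S(u)\cap\mathbb B$ is uniformly $d_H$-continuous. In addition, some modulus $\omega$ satisfies*
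$$
\langle v,u'-u\rangle\le\|u'-u\|\,\omega(\|u'-u\|)\quad\text{for }u,u'\in S\cap B(\bar x,\delta),\ v\in\widehat N_S(u)\cap\mathbb B.\tag{4.2}
$$

*In this case $T_S(u)$ is polyhedral for all $u\in S$ near $\bar x$, and one can take $f=0$ in (i).*

**Proof.** To prove (i)$\Rightarrow$(ii), put $g_1:=f/\mu(\Omega)$ and $g_2:=g_1+g$. Then
$$
F=f+\int_\Omega[g(\cdot,s)]_+\,d\mu(s)\tag{4.3}
$$
is an integral max-function on any ball. By (1.3), the sets $L_F(\bar x)$ and $L_f(\bar x)\cap X$ coincide near $\bar x$, and (1.1) holds with the same $\eta$.

Implication (ii)$\Rightarrow$(iii) follows from Theorem 4.2. For (iii)$\Rightarrow$(i), take $f=0$, the constraints $G_j$, and the counting measure. Polyhedrality follows from Proposition 3.3.

To prove (iii)$\Rightarrow$(iv), apply Section 3 to $F:=\max_j[G_j]_+$, with $\Omega$ a singleton. Relations (3.3) and (3.4) give (4.2). They also give, for $u\in S$ near $\bar x$,
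$$
\widehat N_S(u)\cap\mathbb B=\Big(\eta^{-1}\operatorname{co}\big(\{0\}\cup\{\nabla G_j(u)\mid G_j(u)=0\}\big)\Big)\cap\mathbb B.
$$
By (2.2), the right-hand side is uniformly continuous on each of the finitely many sets where the active indices are fixed.

Finally, assume (iv). Let $z\in B(\bar x,\delta/2)$, and let $u'$ be a point of $S$ nearest to $z$. Then $u'\in B(\bar x,\delta)$. For $u$ and $v$ as in (4.2) we have $\|u'-u\|\le2\|z-u\|$, and so
$$
\langle v,z-u\rangle\le\operatorname{dist}(z,S)+4\|z-u\|\,\omega(\|z-u\|).
$$
Thus $\Phi:=\operatorname{dist}(\cdot,S)$ satisfies (4.1) with $\delta/2$ in place of $\delta$. Restrict the mappings $u\mapsto\xi_l(\widehat N_S(u)\cap\mathbb B)$ of Lemma 2.1, with $\varepsilon=1/4$, to the sets in (iv). After enlarging $\omega$, they form a $(1/4,\omega)$-frame. Lemma 4.1 yields (iii). $\square$

**Example 4.4 (sets that never occur).** The second-order cone in $\mathbb R^n$, $n\ge3$, has a nonpolyhedral tangent cone at its vertex. The same holds for the semidefinite cone at matrices of corank at least two. Hence (i) fails at these points.

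For a subtler example, let $S\subset\mathbb R^2$ be the epigraph of a finite convex function with a kink at every rational number. Every tangent cone has at most two facets, but (iv) fails at every boundary point. Indeed, one of the finitely many sets in (iv) would be dense in some boundary arc. At a kink inside this arc, the normal cones have different limits from the two sides, which contradicts uniform continuity.

## 5 Applications to Semi-Infinite Programming

In this section we consider (1.2) and write $\psi(z):=\int_\Omega[g(z,s)]_+\,d\mu(s)$. The first result produces a finite relaxation with the original objective.

**Theorem 5.1 (finite reduction of SIP local weak sharp minima).** *Suppose that (1.3) holds, put $S:=L_f(\bar x)\cap X$, and let $0<\eta'<\eta$. There are finitely many $C^1$ functions $c_j$ such that, for $z$ near $\bar x$,*
$$
c_j(z)\le\psi(z)\quad\text{and}\quad\eta'\operatorname{dist}(z,S)\le f(z)-f(\bar x)+\max_j[c_j(z)]_+.
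$$
*Thus minimizing $f$ subject to $c_j\le0$ is, near $\bar x$, a relaxation of (1.2) with the same solutions. If $\nabla f$ and $\nabla_xg(\cdot,s)$ are Lipschitzian near $\bar x$, uniformly in $s$, then the $\nabla c_j$ can be taken Lipschitzian near $\bar x$.*

*Moreover, for $u\in S$ near $\bar x$, the cone $T_S(u)$ is polyhedral, and its number of facets is at most*
$$
\frac1\eta\int_\Omega\|\nabla_xg(u,s)\|\,d\mu(s).\tag{5.1}
$$

**Proof.** Apply Theorem 4.2 to the function (4.3), and set $c_j:=G_j-f+f(\bar x)$. In the Lipschitzian case use a linear mean modulus. Bound (5.1) is (3.6), since $a_{21}=\nabla_xg$. $\square$

Bound (5.1) is attained at the origin by $f=0$, the constraints $x_i\le0$, the counting measure and $\eta=1$.

The results also cover the mean-square condition $\operatorname{dist}^2(z,X)\le\kappa\int[g(z,s)]_+^2\,d\mu(s)$ of the type used in [12]. Locally $[g(z,s)]_+$ is bounded by a constant multiple of $\operatorname{dist}(z,X)$, so this condition implies (1.3) with $f=0$.

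Next we obtain a geometric obstruction to the uniform linear convergence of methods that sample smooth constraints from a fixed distribution. The passage from convergence to an error bound follows a known principle; cf. [8].

**Corollary 5.2 (a necessary condition for linear convergence).** *Let $\mu$ be a probability measure and $\bar x\in X$. Suppose that there are $\beta>0$, $\theta<1$ and $k\in\mathbb N$ with the following property. From every $x_0$ near $\bar x$, a method generates indices $s_0,\dots,s_{k-1}$, each with law $\mu$, and random iterates such that*
$$
\|x_{i+1}-x_i\|\le\beta[g(x_i,s_i)]_+\quad(0\le i<k),\qquad\mathbb E\operatorname{dist}(x_k,X)\le\theta\operatorname{dist}(x_0,X).
$$
*Then $X$ satisfies all the conditions of Theorem 4.3 at $\bar x$.*

**Proof.** Let $\Lambda$ be a common Lipschitz constant of the functions $g(\cdot,s)$ on $B(\bar x,1)$. While $x_i$ is in this ball,
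$$
\|x_{i+1}-\bar x\|\le(1+\beta\Lambda)\|x_i-\bar x\|.
$$
Hence all $k$ iterates stay in the ball when $x_0$ is close to $\bar x$.

The numbers $e_i:=\mathbb E\|x_i-x_0\|$ satisfy $e_{i+1}\le(1+\beta\Lambda)e_i+\beta\psi(x_0)$. Therefore $e_k\le\kappa\psi(x_0)$, with $\kappa$ independent of $x_0$. Since $(1-\theta)\operatorname{dist}(x_0,X)\le e_k$, condition (1.3) holds with $f=0$. $\square$

The following examples show that new constraint functions are needed in Theorem 5.1, and that linear growth cannot be relaxed to Hölder growth.

**Example 5.3 (no finite subsystem).** Let $\chi\ge0$ be a $1$-periodic $C^\infty$ function with $\chi''\le2$. Choose it so that its zero set is nowhere dense and has measure $1/2$ in each period. With Lebesgue measure on $\Omega=[0,1]$, put
$$
g(x,y,s):=x^2-\chi(x-s)-y.
$$
Each constraint is convex, $X=\{(x,y)\mid y\ge x^2\}$, and
$$
\psi(x,y)\ge\tfrac12[x^2-y]_+\ge\tfrac12\operatorname{dist}((x,y),X).
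$$
For any $s_1,\dots,s_k$, the inequality $\min_i\chi(x-s_i)>0$ holds on a dense set of $x$. For such $x$, points slightly below the parabola satisfy all the selected constraints. Thus no finite subsystem describes $X$ near any boundary point.

**Example 5.4 (a logarithmic loss destroys finiteness).** Let $s_0:=0$ and $s_k:=2^{-k}$ for $k\ge1$, with masses $1$ and $k^{-2}$, respectively. Put
$$
g(z,s):=z_1\cos s+z_2\sin s-z_3.
$$
The cone $X$ is not polyhedral. The largest violation $r:=\max_k[g(z,s_k)]_+$ satisfies $r\ge d:=\operatorname{dist}(z,X)$, since $z+(0,0,r)\in X$.

Let $z\notin X$ with $\|z\|\le1/2$, and let $k$ attain the maximum. Either $g(z,s_0)\ge r/2$, or $1\le k\le\log_2(2/r)$. In both cases
$$
\psi(z)\ge\frac{r}{2\log_2^2(2/r)}\ge\frac{d}{2\log_2^2(2/d)}.
$$
So the largest violation used in [20] gives a linear error bound, and the integral gives a Hölder bound for every growth exponent greater than one. Yet $X$ violates the conditions of Theorem 4.3 at the origin.

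## 6 Applications to Analytic Programs and Complementarity Problems

We now show that the phenomenon of Example 5.3 disappears for data that are real analytic in $x$. For families of finite Vapnik–Chervonenkis dimension one could use classical uniform laws of large numbers. The next lemma needs no uniform complexity bound, and only measurability in $s$. Signs take the values $-1$, $0$ and $1$.

**Lemma 6.1 (finite sign coverings).** *Let $D\subset U$ be a closed ball, and let $h_1,\dots,h_p$ be real analytic in $x\in U$ and measurable in $s$. Let $\nu$ be a finite measure on $\Omega$ and $\varepsilon>0$. Then $D$ is a finite union of sets $A$ with the following property: for all $s$ outside a measurable set $E_A$ with $\nu(E_A)<\varepsilon$, every $h_i(\cdot,s)$ has constant sign on $A$.*

**Proof.** Call a set with this property *good*. If finitely many good sets never cover $D$, there is an ultrafilter $\mathcal U$ on $D$ containing no good set. It converges to some $x\in D$.

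Let $\mathcal O$ be the Noetherian local ring of analytic germs at $x$, with maximal ideal $\mathfrak m$. The germs vanishing on some member of $\mathcal U$ form an ideal $J$. For $h\notin J$, consider the ideal
$$
I_h:=\{h'\in\mathcal O\mid\lim\nolimits_{\mathcal U}|h'/h|<\infty\}.
$$
These ideals are totally ordered by inclusion.

There are only countably many of them; cf. [2]. Indeed, Krull's theorem gives $I=\bigcap_k(I+\mathfrak m^k)$ for every ideal $I$. Hence the finite quantity
$$
\sum_k2^{-k}\dim\big((I+\mathfrak m^k)/\mathfrak m^k\big)
$$
increases strictly with $I$. Since $\mathcal O$ is Noetherian, its values on our chain contain no infinite strictly increasing sequence. Such a set of real numbers is countable.

For each ideal $I$ of the chain, fix $h_I$ with $I=I_{h_I}$ and generators $f_1,\dots,f_r$. Put $\gamma_i:=\lim_{\mathcal U}f_i/h_I$. For large $k$, let $A_{I,k}$ consist of the points $z\in D$ such that $\|z-x\|<1/k$, the sign of $h_I(z)$ is its limiting sign along $\mathcal U$, and
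$$
|f_i(z)/h_I(z)-\gamma_i|<1/k\quad\text{for all }i.
$$
Similarly, let $A_{J,k}$ be the set of $z\in D$ with $\|z-x\|<1/k$ at which fixed generators of $J$ vanish. All these sets are $\sigma$-compact and belong to $\mathcal U$.

Every germ $h$ has constant sign on one of them. This is clear for $h\in J$. Otherwise let $I=I_h$ and write $h=\sum_i\alpha_if_i$. As $k\to\infty$, the ratio $h/h_I$ tends uniformly on $A_{I,k}$ to $\sum_i\alpha_i(x)\gamma_i$. This limit is nonzero because $h_I\in I_h$.

Finite intersections of these countably many sets give a decreasing sequence of $\sigma$-compact sets $A_k\in\mathcal U$ on which every germ eventually has constant sign. The sets
$$
\{s\mid\text{some }h_i(\cdot,s)\text{ has nonconstant sign on }A_k\}
$$
are measurable, by continuity in $x$ and $\sigma$-compactness, and they decrease to the empty set. Thus $A_k$ is good for large $k$, a contradiction. $\square$

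**Proposition 6.2 (Lipschitzian law of large numbers for analytic pieces).** *Let the $g_i$ be as in Definition 3.1 and real analytic in $x$, and let $\mu$ be a probability measure. Let $\varphi$ be obtained from the $g_i$ by a fixed finite composition of maxima and minima. If $s_1,s_2,\dots$ are independent with law $\mu$, then almost surely the Lipschitz constant of*
$$
\frac1k\sum_{j=1}^k\varphi(\cdot,s_j)-\int_\Omega\varphi(\cdot,s)\,d\mu(s)
$$
*on a given closed ball $D\subset U$ tends to zero.*

**Proof.** Let $i(z,s)$ be the least index with $g_i(z,s)=\varphi(z,s)$. It is determined by the signs of the differences $g_i-g_j$. Put $\gamma(z,s):=\nabla g_{i(z,s)}(z,s)$.

Lipschitzian functions have equal gradients almost everywhere on the set where they agree. Hence $\gamma(\cdot,s)$ is the weak gradient of $\varphi(\cdot,s)$. By Fubini's theorem, it suffices to show that the sample means of $\gamma$ converge to $\int\gamma\,d\mu$ uniformly on $D$.

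Apply Lemma 6.1 to the differences $g_i-g_j$ and the measure $\nu=\ell\mu$. For each nonempty set $A$ of the cover, choose $z_A\in A$ and put
$$
\gamma_A(z,s):=\mathbf 1_{\Omega\setminus E_A}(s)\,\nabla g_{i(z_A,s)}(z,s).
$$
This integrand is continuous in $z$ and integrably bounded. Its sample means therefore converge uniformly on $D$ almost surely [15, Chapter 7]. On $A$ we have $\|\gamma-\gamma_A\|\le\ell\mathbf 1_{E_A}$. By the scalar strong law, the upper limit of the uniform error for $\gamma$ is almost surely at most $2\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence. $\square$

Following [10], consider also the *semi-infinite complementarity problem* (SICP)
$$
x\ge0,\qquad H(x,s)\ge0,\qquad\langle x,H(x,s)\rangle=0\quad\text{for all }s\in\Omega,\tag{6.1}
$$
where $\Omega$ is compact and $H\colon\mathbb R^n\times\Omega\to\mathbb R^n$ and $\nabla_xH$ are continuous. The squared residual of [10, Section 6] is locally bounded by a multiple of the squared distance to the solution set, so it gives a linear error bound only at interior points of that set. We use the natural residual instead:
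$$
r(x,s):=\max_i|\min\{x_i,H_i(x,s)\}|=\max_i\max\big\{\min\{x_i,H_i(x,s)\},-x_i,-H_i(x,s)\big\}.
$$

The next theorem derives exact recovery from a Lipschitzian law of large numbers, as in Tian and Royset [19, Section 5.3].

**Theorem 6.3 (finite subsystems for analytic data).** *Let $s_1,s_2,\dots$ be independent with law $\mu/\mu(\Omega)$. Let $\mu_k$ place mass $\mu(\Omega)/k$ at each of $s_1,\dots,s_k$, and let $0<\eta'<\eta$.*

(i) *If every $g(\cdot,s)$ is real analytic and (1.3) holds, then almost surely (1.3) holds with $(\eta',\mu_k)$ in place of $(\eta,\mu)$ for all large $k$.*

(ii) *Let every $H(\cdot,s)$ be real analytic, let $S$ be the solution set of (6.1), and let $\bar x\in S$. Suppose that*
$$
\eta\operatorname{dist}(z,S)\le\int_\Omega r(z,s)\,d\mu(s)\quad\text{for all }z\in B(\bar x,\delta).
$$
*Then almost surely the same inequality holds with $(\eta',\mu_k)$ for all large $k$.*

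*In both cases, the property holds for some finite measure if and only if it holds for a finitely supported one.*

**Proof.** Take $\varphi=[g]_+$ and $S=L_f(\bar x)\cap X$ in (i), and $\varphi=r$ in (ii). The function $\int\varphi\,d\mu_k-\int\varphi\,d\mu$ vanishes on $S$. By Proposition 6.2, its Lipschitz constant on $B(\bar x,2\delta)$ is almost surely at most $\eta-\eta'$ for all large $k$.

Each $z\in B(\bar x,\delta)$ has a nearest point of $S$ in $B(\bar x,2\delta)$. Therefore the two integrals differ at $z$ by at most $(\eta-\eta')\operatorname{dist}(z,S)$. This proves both assertions, and the last statement follows. $\square$

## 7 Concluding Remarks

For smooth constraints in finite dimensions, weak sharpness with respect to an integral penalty is a finite phenomenon. Its local solution sets are exactly those of finite $C^1$ systems with an error bound. When the constraints are analytic in the decision variable, a finite sample of them suffices.

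Several questions are not settled here. Although the facet bound (5.1) is sharp, our bound on the number of minorants in Theorem 4.2 is very large, and we do not know its true order. The construction preserves smoothness only up to Lipschitz continuity of gradients, and it is not asserted to preserve convexity. Finally, the natural complementarity residual involves minima, so Theorem 4.2 does not apply to it, and our finite reduction of (6.1) requires analytic data.
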